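# The Cost of Neighbor Insertion in Hidden Databases: How Many Dummies?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dasgupta, Zhang, Das and Chaudhuri proposed protecting a database behind a top-$k$ interface by inserting dummy tuples until no short query is *valid*, that is, selects between 1 and $k$ tuples. They studied the number of dummies only experimentally. We bound its worst-case value for Boolean tables of distinct tuples, with at most $m$ real tuples, $n\ge t+k$ attributes, and queries of at most $t$ predicates.

If no such query may be valid, the number is $2^{\Theta(t)}(k+\min\{m,\log n\})$ for large $t$, with an exponent between $t/3-O(\log t)$ and $t+O(\log t)$. If only queries that select a real tuple matter, it is $(1-o(1))(t+k)m$ as $t\to\infty$, provided $n\ge 2^m$ and $k\le 2^{t/2}/t^{C}$ for a suitable constant $C$.

Both lower bounds rest on an isolation lemma. It implies that every Boolean table with $T$ distinct rows and $n\ge2$ distinct columns has a conjunction of $O(1+\log(T/\log n))$ predicates that selects exactly one row. The classical halving argument gives $\log T$.

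## 1. INTRODUCTION

A hidden database is accessed through a search form that displays at most $k$ matching tuples. Samplers for such databases rely on valid queries, whose answers are nonempty and complete. The *neighbor insertion* defense of [DZDC09] adds dummy tuples so that short valid queries overflow. Since dummies inconvenience ordinary users, the owner wants to insert as few as possible. Consider two ways of dealing with queries of at most $t$ predicates when $k=1$.

**Example 1:** For each real tuple $x$, the owner inserts $t+1$ dummies, each obtained by flipping a different attribute of $x$. Every short query that selects $x$ now overflows, but a short query may select a single dummy. Protecting the dummies by the same flips eventually produces $2^{t+1}$ tuples around $x$.

**Example 2:** The owner ignores the real data and inserts $O(t2^t\log n)$ random tuples, so that every short query overflows. This is a form of the *high-level packing* of [DZDC09]. Each dummy now serves many real tuples at once.

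Both solutions look wasteful. The first shares nothing between real tuples, and the second fills queries that could have been left empty. The elementary lower bound says only that the final table has at least $2^{t+1}$ tuples. It leaves open whether one shared pool of dummies, together with a few private dummies for each real tuple, is always enough.

**Technical Challenge:** *Must the exponential cost of neighbor insertion be paid once for the whole database, or, in the worst case, once for every real tuple?*

**Our Approach:** We show that it must be paid for every real tuple. A dummy may depend on the real data in an arbitrary way, so we first assign to it a short list of real tuples with which it is correlated. We then build a random query that is forced to retain many real tuples at once. The unrelated dummies that survive are too few to shield all of them. Four further predicates reduce the answer to one real tuple and its own neighbors.

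**Summary of Contributions:** Throughout, tables are Boolean and their tuples are distinct.

- A table with $n$ distinct attributes and no valid query of at most $t$ predicates has at least $2^{t/3}\log n/(11t^3)$ tuples (Theorem 4.1).
- For $t\ge53$ and $n\ge t+k$, the worst-case number of dummies needed to remove all such queries is $2^{\Theta(t)}(k+\min\{m,\log n\})$ (Theorem 4.3). We do not determine the constant in the exponent, which asymptotically lies between $1/3$ and $1$.
- If only real tuples need protection, the flips of Example 1 are asymptotically optimal in the worst case, provided $n\ge\max\{2^m,t+k\}$ and $k\le2^{t/2}/t^{C}$ (Corollary 4.5).

Section 2 fixes the model. Section 3 proves the isolation lemma, and Section 4 derives the bounds. Section 5 gives two case studies, Section 6 reviews related work, and Section 7 concludes.

## 2. PRELIMINARIES

### 2.1 Hidden Databases

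A *table* is a nonempty set of distinct tuples over $n$ Boolean attributes. We write $y[a]$ for the value of attribute $a$ in tuple $y$. Two attributes are *distinct* on a table if they differ on at least one of its tuples. Logarithms are to base 2, and $t,k\ge1$ are integers.

A *query* is a conjunction of predicates $a=v$. It *underflows* if it selects no tuple, is *valid* if it selects between 1 and $k$ tuples, and *overflows* otherwise.

The owner holds a table $D$ of real tuples and publishes a table $S\supseteq D$. The tuples of $S\setminus D$ are the *dummies*. Distinctness matters: if exact copies were allowed, $k$ copies of each real tuple would solve the problem. We place no other restriction on the dummies.

### 2.2 Protection Requirements

**Definition 2.1:** The table $S$ is *strictly protected* if no query with at most $t$ predicates is valid. It is *weakly protected* if every query with at most $t$ predicates that selects a real tuple overflows.

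With $t=b-1$, strict protection is the stated goal of $b$-neighbor insertion in [DZDC09]. The pseudocode of their algorithm COUNTER-SAMPLER ensures weak protection, but not always strict protection, because it does not revisit value combinations created by its own neighbor dummies. For instance, take $D=\{00\}$, $k=1$, $b=2$ and no packing. The algorithm inserts $01$ and $10$, after which the query $a_1=1$ is valid. We therefore study both requirements.

### 2.3 Free Sets

From now on we encode attribute values as $\pm1$.

**Definition 2.2:** A set $D$ of tuples is *free* if for every $u\in\{\pm1\}^D$ there is an attribute $a_u$ with $x[a_u]=u_x$ for all $x\in D$.

In other words, the attributes shatter $D$. A free database of $m$ tuples exists whenever $n\ge2^m$. We use the following form of the Sauer–Shelah lemma [Sau72, She72]. If a table has $T$ tuples and $n\ge2$ distinct attributes, and its largest free subset has size $v$, then

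$$n\le\sum_{i\le v}\binom Ti\le(eT/v)^v. \tag{1}$$

### 2.4 Problem Definition

**Problem:** *Fix $t$, $k$ and $n\ge t+k$. Determine $\mathrm{Strict}(m,n)$ and $\mathrm{Weak}(m,n)$, the smallest numbers of dummies that suffice to protect, strictly or weakly, every database with at most $m$ tuples and $n$ attributes.*

## 3. ISOLATION ATTACK

In this section $S$ is a table of $T$ tuples and $D\subseteq S$ is a nonempty free set. We fix one attribute $a_u$ for each $u\in\{\pm1\}^D$. Our aim is to show that certain short queries exist, so the constructions may inspect the whole table.

### 3.1 Two Elementary Moves

The first move is the standard halving argument.

**Lemma 3.1:** *If a query selects a nonempty set $R$, then appending at most $\log|R|$ predicates gives a query that selects exactly one tuple. Moreover, a strictly protected table has at least $(k+1)2^t$ tuples.*

*Proof.* While the selected set has at least two tuples, choose an attribute that is not constant on it and keep the smaller side. The set stays nonempty and its size at least halves.

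For the second claim, start from the whole table. Protection ensures that the process continues for $t$ steps and that at least $k+1$ tuples remain afterwards. ∎

The second move removes a whole set of tuples at once. Say that $W\subseteq S$ *determines* a tuple $x$ if any two attributes that agree on all of $W$ also agree on $x$. If $W$ determines $x$, so does every superset of $W$.

**Lemma 3.2:** *Let $W\subseteq S$.*

*(a) If $W$ does not determine $x$, some query with two predicates selects $x$ and no tuple of $W$.*

*(b) $W$ determines at most $|W|$ tuples of $D$.*

*Proof.* (a) Let $a,a'$ agree on $W$ and differ on $x$. Use the predicates $a=x[a]$ and $a'=x[a']$.

(b) Let $D'\subseteq D$ consist of the tuples determined by $W$. The restriction of an attribute to $D'$ is a function of its restriction to $W$. All $2^{|D'|}$ restrictions to $D'$ occur, so $2^{|D'|}\le2^{|W|}$. ∎

### 3.2 Neighbors

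Each tuple $y\in S$ defines a Boolean function $f_y(u)=y[a_u]$. Write its Fourier expansion as

$$f_y(u)=\sum_{J\subseteq D}\hat f_y(J)\,u^J,\qquad u^J=\prod_{x\in J}u_x .$$

Parseval's identity gives $\sum_J\hat f_y(J)^2=1$. For $x\in D$, define the *correlation*

$$c_y(x)=\hat f_y(\{x\})=\mathbb E_u\big[\,y[a_u]\,x[a_u]\,\big],$$

where $u$ is uniform.

**Definition 3.3 (Neighbors):** Fix an integer $r\ge4$. The *list* of $y$ is $L(y)=\{x\in D:|c_y(x)|>1/r\}$. The set of *neighbors* of $X\subseteq D$ is $N(X)=\{y\in S:L(y)\cap X\ne\emptyset\}$. We write $N(x)$ for $N(\{x\})$.

By Parseval's identity,

$$|L(y)|\le r^2\qquad\text{and hence}\qquad\sum_{x\in D}|N(x)|\le r^2T. \tag{2}$$

### 3.3 Planted Queries

A random query that retains one chosen tuple $x$ removes most unrelated tuples. However, its survivors depend on $x$ and might determine it. We avoid this difficulty by making one query work for many choices of $x$.

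**Algorithm PLANTED-QUERY$(r,\eta)$**

1. Independently for each $x\in D$, let $z_x$ be $+1$, $-1$ or $0$ with probabilities $\eta/2$, $\eta/2$ and $1-\eta$. Put $X=\{x:z_x\ne0\}$.
2. For $j=1,\dots,r$, independently choose a uniform sign $\sigma_j$ and a uniform vector $u_j\in\{\pm1\}^D$ that agrees with $z$ on $X$.
3. Return the conjunction $Q$ of the $r$ predicates $a_{\sigma_ju_j}=\sigma_j$.

**Lemma 3.4:** *Let $0<\eta\le1/r^2$. The query $Q$ selects every $x\in D$ with $z_x=1$. For every $y\in S$,*

$$\Pr[\,Q\text{ selects }y\text{ and }y\notin N(X)\,]\le\eta^3r^2+e^22^{-r}.$$

*Proof.* If $z_x=1$, then $x[a_{\sigma_ju_j}]=\sigma_j$ for every $j$. This proves the first claim.

Fix $y$. Given $z$, the predicates are independent, and each accepts $y$ with probability $(1+g)/2$, where

$$g=\mathbb E\big[\sigma_1f_y(\sigma_1u_1)\mid z\big]=\sum_{|J|\text{ odd}}\hat f_y(J)\,z^J .$$

Here we used $\mathbb E[u_1^J\mid z]=z^J$ and the fact that $\mathbb E[\sigma_1^{|J|+1}]=0$ for even $|J|$. Define

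$$g_1=\sum_{x\in D\setminus L(y)}c_y(x)z_x,\qquad g_3=\sum_{|J|\ge3,\ |J|\text{ odd}}\hat f_y(J)\,z^J .$$

When $y\notin N(X)$, the vector $z$ vanishes on $L(y)$, so $g=g_1+g_3$.

The monomials $z^J$ are orthogonal, and $\mathbb E[(z^J)^2]=\eta^{|J|}$. Therefore $\mathbb E[g_3^2]\le\eta^3$, which gives

$$\Pr[g_3>1/r]\le\eta^3r^2 .$$

For $x\notin L(y)$ we have $|rc_y(x)|\le1$. Since $\cosh s-1\le s^2$ for $|s|\le1$,

$$\mathbb E[e^{rg_1}]=\prod_{x\in D\setminus L(y)}\Big(1+\eta\big(\cosh(rc_y(x))-1\big)\Big)\le\exp\Big(\eta r^2\sum_xc_y(x)^2\Big)\le e .$$

Finally, if $y\notin N(X)$ and $g_3\le1/r$, the conditional probability that $Q$ selects $y$ is

$$\Big(\frac{1+g}{2}\Big)^r\le2^{-r}e^{rg}\le e\,2^{-r}e^{rg_1}.$$

Taking expectations and adding $\Pr[g_3>1/r]$ proves the lemma. ∎

**Key Observations:** Suppose $z_x=1$. Apart from neighbors of $x$, two kinds of tuples survive $Q$.

- The survivors outside $N(X)$ form a single set, common to all retained real tuples. If it is much smaller than $X$, it determines few of them.
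- The other survivors lie in $N(X\setminus\{x\})$. This set may be much larger than $X$, but it is independent of $z_x$. It therefore only needs to be small compared with $D$.

### 3.4 Isolating a Real Tuple

Call $x\in D$ *exposed* if some query with at most $r+4$ predicates selects $x$ and selects no tuple outside $N(x)$.

**Lemma 3.5 (Isolation Lemma):** *For every integer $r\ge4$, all but at most $16r2^{-r/2}T$ tuples of $D$ are exposed.*

*Proof.* Let $B\subseteq D$ be the set of tuples that are not exposed. Run PLANTED-QUERY with $\eta=2^{-r/2}/r$. Since $r\le2^{r/2}$, we have $\eta\le1/r^2$. Let $W$ be the set of tuples that $Q$ selects and that lie outside $N(X)$. By Lemma 3.4 and (2),

$$\mathbb E|W|\le(\eta^3r^2+e^22^{-r})T,\qquad\mathbb E|N(X)|\le\eta r^2T. \tag{3}$$

Suppose that $z_x=1$ and that neither $W$ nor $N(X\setminus\{x\})$ determines $x$. By Lemma 3.2(a), we can append four predicates to $Q$ that retain $x$ and exclude both sets. Every remaining tuple lies in $N(X)\setminus N(X\setminus\{x\})\subseteq N(x)$, so $x$ is exposed.

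Consequently, for every $x\in B$,

$$\frac\eta2=\Pr[z_x=1]\le\Pr[W\text{ determines }x]+\Pr\big[z_x=1\text{ and }N(X\setminus\{x\})\text{ determines }x\big].$$

The set $N(X\setminus\{x\})$ is independent of $z_x$ and is contained in $N(X)$. The last term is therefore at most $(\eta/2)\Pr[N(X)\text{ determines }x]$. Summing over $B$ and applying Lemma 3.2(b) gives

$$\frac\eta2|B|\le\mathbb E|W|+\frac\eta2\,\mathbb E|N(X)|.$$

By (3),

$$\frac{|B|}{T}\le2\eta^2r^2+\frac{2e^22^{-r}}{\eta}+\eta r^2=2^{1-r}+(2e^2+1)\,r2^{-r/2}\le16\,r2^{-r/2}.$$

The last step uses $2e^2+1<15.8$ and $2^{1-r}\le r2^{-r/2}/8$. ∎

## 4. NUMBER OF DUMMY TUPLES

### 4.1 Strict Protection: Lower Bound

**Theorem 4.1:** *Let $S$ be a table of $T$ tuples in which no query with at most $t$ predicates selects exactly one tuple.*

*(a) If $S$ contains a free set of $m\ge1$ tuples, then $T\ge\dfrac{2^{t/3}}{32t^2}\,m$.*

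*(b) If $S$ has $n$ distinct attributes, then $T\ge\dfrac{2^{t/3}}{11t^3}\,\log n$.*

*Proof.* Put $K_0=2^{t/3}/(32t^2)$.

(a) For $t\le4$ we have $K_0<1$, so the claim is trivial. Let $t\ge5$ and $r=\lceil2t/3\rceil$, so that $4\le r\le t$. Suppose $T<K_0m$.

By Lemma 3.5, the number of unexposed tuples in the free set is at most

$$16r2^{-r/2}T<16t\,2^{-t/3}K_0m\le m/2 .$$

By (2), some exposed tuple $x$ therefore satisfies

$$|N(x)|\le2r^2T/m<2^{t/3}/16 .$$

Take a query that exposes $x$ and apply Lemma 3.1. The resulting query selects exactly one tuple. Its number of predicates is less than

$$(r+4)+(t/3-4)\le t+2/3,$$

and so is at most $t$. This is a contradiction.

(b) We may assume $n\ge2$. If $K_0<1$, then $2^{t/3}/(11t^3)<1$ as well, and the claim follows from $n\le2^T$.

Otherwise, let $v$ be the size of a largest free subset and put $K=T/v$. Part (a) gives $K\ge K_0\ge1$. The function $K/\log(eK)$ is nondecreasing for $K\ge1$, and $\log(eK_0)\le t/3$. By (1),

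$$\frac T{\log n}\ge\frac K{\log(eK)}\ge\frac{K_0}{\log(eK_0)}\ge\frac{3K_0}t\ge\frac{2^{t/3}}{11t^3}.\qquad∎$$

To read part (b) as an attack, take any table with $n\ge2$ distinct attributes and put $R=T/\log n$. Then some query with at most

$$3\log R+9\log\log(4R)+O(1)$$

predicates selects exactly one tuple. In particular, if $T=O(\log n)$, a bounded number of predicates suffices, however large the table is.

### 4.2 Strict Protection: Worst-Case Cost

The upper bound is the usual random construction of covering arrays, adjusted to keep tuples distinct. Write $\mu=\min\{m,\lfloor\log n\rfloor\}$.

**Lemma 4.2:** *Every database with at most $m$ tuples and $n\ge t+k$ attributes can be strictly protected with $O(2^t(k+t\log n'))$ dummies, where $n'=\min\{n,2^m+t+k\}$. This number is $O(t^22^t(k+\mu))$.*

*Proof.* Group the attributes into classes according to their values on the database. There are at most $2^m$ classes. Keep $n'$ attributes, including a representative of each class, and set

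$$\Lambda=2k+8t\ln(2n')+16 .$$

We first find at most $2\Lambda2^t$ tuples over the kept attributes such that every query fixing $t$ of these attributes selects more than $k$ of the tuples.

If $\Lambda2^t\ge2^{n'}$, take all $2^{n'}$ tuples. Each such query selects $2^{n'-t}\ge2^k>k$ of them.

Otherwise, take each tuple independently with probability $\Lambda2^{t-n'}$. The number selected by a given query is binomial with mean $\Lambda\ge2k$. By the Chernoff bound, it is at most $k$ with probability at most $e^{-\Lambda/8}\le e^{-2}(2n')^{-t}$. There are at most $(2n')^t$ queries. By Markov's inequality, more than $2\Lambda2^t$ tuples are taken with probability at most $1/2$. Hence a suitable choice exists.

Complete each chosen tuple by giving every discarded attribute the value of its representative, and add these tuples to the database. The real tuples obey the same copying rule. Thus every query with at most $t$ predicates is equivalent to one on the kept attributes. That query is either contradictory, in which case it underflows, or it overflows.

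The last claim follows from $\log n'\le\mu+t+k$. ∎

**Theorem 4.3:** *For $t\ge53$, $m\ge1$ and $n\ge t+k$,*

$$\frac{2^{t/3}}{128t^2}\,(k+\mu)\le\mathrm{Strict}(m,n)\le O(t^22^t)\,(k+\mu).$$

*Proof.* The upper bound is Lemma 4.2.

For $t\ge53$ we have $2^{t/3}\ge64t^2$. By Theorem 4.1(a), a free database of $\mu$ tuples therefore needs at least $2^{t/3}\mu/(64t^2)$ dummies. By Lemma 3.1, a database with one tuple needs at least $k2^t$ dummies. The worst case is at least the average of these two bounds. ∎

The argument also applies to individual databases. Let $D$ be *any* database with $m$ tuples and $n\ge t+k$ attributes, all distinct on $D$. The size $T^*$ of its smallest strictly protected extension satisfies

$$\max\Big\{m,\ (k+1)2^t,\ \frac{2^{t/3}\log n}{11t^3}\Big\}\le T^*\le m+O\big(2^t(k+t\log n)\big).$$

### 4.3 Weak Protection

Under weak protection, isolating a dummy does no harm, so we cannot finish by halving. Instead we count the dummies that are close to one particular real tuple.

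**Theorem 4.4:** *Let $M=t+k+1$.*

*(a) Every database with $m$ tuples and $n\ge t+k$ attributes has a weakly protected extension with at most $Mm$ tuples.*

*(b) There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon\le1/2$, and suppose that*

$$\lambda:=2\log M+C_0\log\frac{\log M}{\varepsilon}\le t .$$

*Then every weakly protected extension of a free database with $m$ tuples has at least $(1-\varepsilon)(M-\lambda)m$ tuples.*

*Proof.* (a) Fix $t+k$ attributes. For each real tuple $x$, include the $t+k$ tuples obtained by flipping one of them. A query with at most $t$ predicates that selects $x$ also selects at least $k$ of these tuples.

(b) Let the extension have $Km$ tuples. We may assume $K\le M$. Let $r\ge4$ be the least integer with $64r2^{-r/2}M\le\varepsilon$. Then

$$r\le2\log M+O\Big(\log\frac{\log M}\varepsilon\Big).$$

By Lemma 3.5, at most $\varepsilon m/4$ real tuples are unexposed. By (2), at most $\varepsilon m/4$ real tuples have $|N(x)|>4r^2K/\varepsilon$.

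Define $P(x)=\{y:c_y(x)>3/4\}$. These sets are pairwise disjoint by Parseval's identity, because $2(3/4)^2>1$. Averaging over the remaining real tuples gives an exposed $x$ with

$$|N(x)|\le\frac{4r^2K}\varepsilon,\qquad|P(x)|\le\frac K{1-\varepsilon/2}.$$

Start with a query that exposes $x$. For uniform $u$, the predicate $a_u=x[a_u]$ always accepts $x$. It accepts a tuple $y\notin P(x)$ with probability $(1+c_y(x))/2\le7/8$. Append

$$s=\big\lceil\log_{8/7}(16r^2/\varepsilon^2)\big\rceil$$

independent predicates of this form. For some outcome, at most $\varepsilon K/4$ tuples of $N(x)\setminus P(x)$ survive. The resulting query selects $x$, and the total number of tuples it selects is at most

$$\frac K{1-\varepsilon/2}+\frac{\varepsilon K}4\le\frac K{1-\varepsilon}.$$

It has at most $\ell=r+4+s$ predicates, and $\ell\le\lambda$ if $C_0$ is large enough.

Now append $t-\ell$ further predicates, each retaining $x$ and removing at least one other selected tuple. Each step is possible because tuples are distinct and the current query must overflow. The final query must overflow too, so

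$$\frac K{1-\varepsilon}-(t-\ell)\ge k+1 .$$

Hence $K\ge(1-\varepsilon)(M-\ell)\ge(1-\varepsilon)(M-\lambda)$. ∎

**Corollary 4.5:** *There are absolute constants $c,C>0$ such that the following hold for large $t$, $m\ge1$ and $n\ge\max\{2^m,t+k\}$.*

*(a) If $k\le2^{ct}$, then $\mathrm{Weak}(m,n)=\big(t+k-O(\log(t+k))\big)m$.*

*(b) If $k\le2^{t/2}/t^C$, then $\mathrm{Weak}(m,n)=(1-o(1))(t+k)m$ as $t\to\infty$, uniformly in $k$, $m$ and $n$.*

*Proof.* The upper bounds follow from Theorem 4.4(a). For the lower bounds, apply Theorem 4.4(b) to a free database and subtract the $m$ real tuples.

For (a), take $\varepsilon=1/M$. Then $\lambda=O(\log M)$, which is at most $t$ when $c$ is small and $t$ is large.

For (b), take $\varepsilon=1/t$ and $C=C_0+1$. For large $t$ we have $M\le2\cdot2^{t/2}/t^C$, so

$$\lambda\le t+2-2C\log t+2C_0\log t\le t .$$

Moreover $\lambda=O(\log M)=o(M)$, because $M>t$. ∎

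## 5. CASE STUDIES

We compare the two requirements on a free database with $m\ge\max\{t+2,k\}$ tuples and $n=2^m$ attributes, for large $t$.

**Top-1 Interface:** For $k=1$, a limited amount of sharing is possible under strict protection. Identify tuples with vectors in $\mathbb F_2^n$ and split the real tuples into groups of at most $t+2$. Extend each group to an affine subspace of dimension $t+1$. A query with at most $t$ predicates meets each subspace in either no tuple or at least two. The union of the subspaces is therefore strictly protected, and it has at most $2^{t+1}\lceil m/(t+2)\rceil$ tuples.

Together with Section 4, this gives the following numbers of dummies per real tuple.

| Requirement | Necessary | Sufficient |
|---|---|---|
| Weak | $t-O(\log t)$ | $t+1$ |
| Strict | $2^{t/3}/(32t^2)-1$ | $2^{t+2}/(t+2)$ |

Thus protecting the dummies themselves raises the optimal cost per real tuple from linear to exponential in $t$. No choice of dummies avoids this increase.

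**Large Result Pages:** Corollary 4.5 shows that the weak cost per real tuple is $(1-o(1))(t+k)$ up to $k=2^{t/2}/t^C$. Some exponential restriction on $k$ is necessary. Since $m\ge k$, Lemma 4.2 gives even strict protection with $O(t^22^t)$ dummies per real tuple, independently of $k$. Shared dummies therefore beat private neighbors once $k$ exceeds a large multiple of $t^22^t$.

## 6. RELATED WORK

Neighbor insertion and high-level packing were introduced in [DZDC09], whose Section 4.3 leaves the number of dummies to experiments. Later work includes optimal crawling through a top-$k$ interface [SZTJ12], where the cost is the attacker's number of queries. Strict protection resembles $k^m$-anonymity for set-valued data [TMK08], which was enforced there by generalizing items.

A table in which no query on $t$ attributes underflows is a covering array. For fixed $t$ and large $n$, the classical bounds on its minimum size are $\Omega(2^t\log n)$ and $O(t2^t\log n)$ [KS73]. Lemma 4.2 adapts that construction. The classical lower bound uses the fact that two attributes cannot coincide on the answer to a query with $t-2$ other predicates. This fails when underflows are allowed, although Lemma 3.2 uses a similar comparison of two attributes. Theorem 4.1 shows that a bound of the form $2^{\Omega(t)}\log n$ survives for large $t$ when only singleton answers are forbidden.

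In learning theory, the length of the shortest query selecting exactly one tuple is the *best-case teaching dimension*. The halving bound $\log T$ is standard; see [MSWY15]. Hu et al. [HWLW17] bound this quantity quadratically in the VC dimension. Theorem 4.1(a) instead bounds it logarithmically in the ratio of $T$ to the dual VC dimension. Neither earlier bound stays constant when that ratio is fixed and $T$ grows.

The closest structural results we know concern modular conditions, such as requiring every short query to select an even number of tuples. For such conditions, the linear-algebraic methods of Gishboliner, Sudakov and Tomon [GST22] give a saving logarithmic in $t$, and those of Lin and Zémor [LZ25] give a saving linear in $t$. Both depend on the congruence. Theorem 4.1 assumes only that the answer size is never one, and gives an exponential saving.

Decoding a Boolean function to a short list of coordinates through its Fourier coefficients is a familiar idea from long-code analysis [Hås01, OD14]. The new step here is its combination with a planted query and two separate exclusions in Lemma 3.5.

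## 7. FINAL REMARKS

We have shown that the worst-case cost of strict neighbor insertion is exponential in $t$ for every real tuple, once the table has $2^m$ attributes. We have also found the asymptotically optimal cost of weak protection in the range of Corollary 4.5.

These results are asymptotic and are not parameter guidelines for small search forms. The hard instances must be wide: by Lemma 4.2, for fixed $t$ and $k$ the cost per real tuple tends to zero whenever $\log n=o(m)$.

The main remaining question is the exponent in Theorem 4.3. For a table with $K$ tuples per real tuple, our proof spends about $2\log K$ predicates reaching the neighbors of one real tuple, and about $\log K$ more splitting them. We do not know whether $(1+o(1))\log K$ predicates always suffice.
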